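# The stability margin attainable in programs with stability constraints and random control directions

Claude

*Autonomous unpublished manuscript*

**Abstract** A program with a stability constraint requires a stability function of an $n\times n$ Jacobian to be at least $\delta>0$. We determine how large $\delta$ can be when the Jacobian is a nominal matrix plus a combination of $m$ independent real Gaussian matrices. Let $\kappa=m/n^2$ and $Cn\le m\le n^2/C$, where $c,C$ denote absolute constants. For every nominal matrix of bounded norm, with high probability, a control of norm $O(\kappa^{-1/2})$ yields a stability radius of at least $\kappa^{C/\kappa}$. For a Gaussian nominal matrix, and for a class of unstable deterministic ones, with high probability no control $u$ yields more than $(1+|u|)\kappa^{c/\kappa}$. For these nominal matrices and large $n$, the number of controls needed for a small relative margin $\delta$ has order $n+n^2\log\log(1/\delta)/\log(1/\delta)$. A semismooth stability function attains this order, and no 1-Lipschitz one improves it. For a Gaussian nominal matrix, the two static stability constraints of Tong, Qi, Wu and Wu need at least $(1/4-o(1))n^2$ controls, however small $\delta$ is.

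**Keywords** Stability constraint · Nonlinear programs · Stability radius · Feasibility · Random matrices

## 1 Introduction

We study the feasibility of the program

$$
\begin{aligned}
\min\ & f(x,u)\\
\text{s.t. } & h(x,u)=0,\qquad g(x,u)\le 0,\\
& \phi(\nabla_x h(x,u))\ge\delta>0,
\end{aligned}\tag{1.1}
$$

with state $x\in R^n$ and control $u\in R^m$. The function $\phi$ is positive only on Hurwitz matrices, that is, matrices whose eigenvalues all have negative real part. Tong, Qi, Wu and Wu [19] proposed (1.1) as a model of optimal power flow with small signal stability. Since the largest real part of an eigenvalue is not Lipschitz, they used semismooth sufficient conditions for stability and designed a smoothing SQP method. They named large-scale problems as the next task.

A question comes before any such algorithm. With $n$ states and $m$ controls, which margins $\delta$ can be met at all, and how much depends on the choice of $\phi$? We answer it for $h(x,u)=A(u)x$, where $A(u)$ is affine in $u$ and the control directions are Gaussian. Random Jacobians have served as a reference model for large systems since May [16].

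Earlier work treats neighbouring questions. Methods that work with the eigenvalues directly, such as [15], search for a feasible point but do not say when one exists. Deciding whether an affine family contains a Hurwitz matrix is NP-hard (see [1] and its references). Generically, $n$ complex parameters suffice to assign almost every spectrum [11], and real static output feedback assigns every real characteristic polynomial once it has more than $n$ parameters [22]. Stabilizability of random sparsity patterns is studied in [3]. These results give no margin. Control with few inputs is known to be ill conditioned or costly [18, 20], but those estimates rest on the low rank of the input, whereas our control directions have full rank. For a fixed convex constraint, the feasibility threshold is given by the statistical dimension [2]. The set of Hurwitz matrices is not convex.

Our main result is a law for the best margin. Let $\beta$ be the stability radius, and put $\kappa=m/n^2$. For $Cn\le m\le n^2/C$, and for a Gaussian nominal matrix or one in the unstable class (A2) below, with high probability

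$$
\kappa^{C/\kappa}\ \le\ \sup_u\frac{\beta(A(u))}{1+|u|}\ \le\ \kappa^{c/\kappa}.\tag{1.2}
$$

The lower bound holds for every nominal matrix of bounded norm. The upper bound holds for every 1-Lipschitz stability function in place of $\beta$. To our knowledge, matching bounds of this kind have not appeared before.

In this model, order $n$ controls are thus enough for stability, but the margin they give is only $n^{-\Theta(n)}$. A margin of $n^{-a}$, with $a>0$ fixed, takes order $n^2\log\log n/\log n$ controls, even with the best Lipschitz stability function. For a Gaussian nominal matrix we also show that the constraints of [19] fail below $(1/4-o(1))n^2$ controls. In the same case, an upper bound of the form $e^{-c/\kappa}$ holds for every fixed set of control directions, provided the controls have bounded gain and small energy.

Section 2 sets up the model and lists the Gaussian estimates that we use. Section 3 proves the existence of stabilizing controls, and Sect. 4 bounds their margins. The two sides are combined in Sect. 5. Section 6 treats the constraints of [19], and Sect. 7 concludes.

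## 2 Stability functions and the random model

We write $|\cdot|$ for the Euclidean and Frobenius norms, and $\|\cdot\|$ for the spectral norm. A vector or matrix is *Gaussian* if its entries are independent real $N(0,1)$ variables, and $\gamma$ denotes its law. The letters $c,C$ stand for positive absolute constants that may change from line to line.

### 2.1 Stability functions

**Definition 2.1** A *stability function* is a function $\phi:R^{n\times n}\to R$ that is 1-Lipschitz for $\|\cdot\|$ and nonpositive on non-Hurwitz matrices.

The real and complex stability radii are

$$
d(A)=\min\{\|E\| : E\in R^{n\times n},\ A+E\text{ is not Hurwitz}\},\qquad
\beta(A)=\min_{\operatorname{Re}z\ge0}\sigma_{\min}(zI-A).
$$

**Lemma 2.1** *Every stability function satisfies $\phi\le d$. The function $\beta$ is a semismooth stability function, and it is positive exactly on the Hurwitz matrices.*

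*Proof* If $E$ attains $d(A)$, then $\phi(A)\le\phi(A+E)+\|E\|\le d(A)$. The function $\beta$ is a minimum of 1-Lipschitz functions, and it vanishes exactly when some eigenvalue has nonnegative real part. It is semialgebraic and Lipschitz, hence semismooth [5]. □

### 2.2 The model

Let $G_1,\dots,G_m$ be independent $n\times n$ Gaussian matrices, and set

$$
A(u)=A_0+B(u),\qquad B(u)=\frac1{\sqrt n}\sum_{i=1}^m u_iG_i,\qquad \kappa=\frac m{n^2}.\tag{2.1}
$$

Upper bounds on the margin need an assumption on the nominal matrix $A_0$, since it could be stable already. We use either of the following.

(A1) $\sqrt n\,A_0$ is Gaussian and independent of the $G_i$.

(A2) $A_0$ is deterministic, $\|A_0\|\le3$, $\operatorname{tr}A_0\ge0$ and $\operatorname{tr}A_0^2\ge n$.

Class (A2) contains $I$. It also contains every symmetric matrix with norm at most 3, nonnegative trace and mean square eigenvalue at least 1.

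### 2.3 Gaussian estimates

**Lemma 2.2** *The following known facts hold.*

(i) [7] *If $f$ is 1-Lipschitz, then $\gamma(f\ge Ef+t)\le e^{-t^2/2}$. An $a\times b$ Gaussian matrix $G$ with $a\ge b$ satisfies $\sqrt a-\sqrt b\le E\sigma_{\min}(G)\le E\|G\|\le\sqrt a+\sqrt b$.*

(ii) [13] *$P(\chi_N^2\ge N+2\sqrt{Nt}+2t)\le e^{-t}$ and $P(\chi_N^2\le N-2\sqrt{Nt})\le e^{-t}$.*

(iii) *$\gamma(D+x)\le e^{|x|^2/2}\gamma(D)^{1/2}$ for every Borel set $D$. If $D=-D$, then $\gamma(D+x)\ge e^{-|x|^2/2}\gamma(D)$.*

(iv) [6] *Let $g,g'$ be independent Gaussian vectors and $0\le\rho<1$. Among sets $D$ of given measure, half-spaces minimize $P(g\in D,\ \rho g+\sqrt{1-\rho^2}\,g'\notin D)$.*

(v) [10] *Let $\Sigma$ be a closed subset of the unit sphere, and put $w=E\sup_{x\in\Sigma}\langle g,x\rangle$. If $\sqrt{s-1}\ge w$, a uniformly random subspace of codimension $s$ meets $\Sigma$ with probability at most $\exp(-(\sqrt{s-1}-w)^2/2)$.*

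(vi) [8, 14] *The coefficient vector of the characteristic polynomial of an $n\times n$ Gaussian matrix has a density bounded by $2^{-n(n+1)/4}/\prod_{j=1}^n\Gamma(j/2)$.*

Part (iii) follows from the density of a shifted Gaussian, by the Cauchy–Schwarz inequality and by $\cosh\ge1$. For (vi), pass from the joint eigenvalue density to the coefficients. The Jacobian cancels the Vandermonde factor. What remains is the stated constant, times $e^{-\lambda^2/2}$ for each real eigenvalue $\lambda$, times $e^{y^2-x^2}\operatorname{erfc}(\sqrt2\,y)$ for each pair $x\pm iy$ with $y>0$. These factors are at most 1.

## 3 Existence of stabilizing controls

We shall make $A(u)+I$ nilpotent of low index. The first step shows that the real matrices with $T^k=0$ and moderate norm form a large graph over a subspace of codimension about $n^2/k$.

### 3.1 Nilpotent completion of a Gaussian matrix

The chain of subspaces below is the classical one of deadbeat control [21]. The point is that it is uniformly distributed for Gaussian data.

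**Lemma 3.1** *Let $1\le r\le n/2$ and $k=\lfloor n/r\rfloor+1$. With probability at least $\frac18e^{-32rn}$, an $n\times(n-r)$ Gaussian matrix $X$ can be completed by $r$ columns to a real matrix $T$ with $T^k=0$ and $\|T\|\le8\sqrt n$.*

*Proof* Regard $X$ as an injective map from $W=R^{n-r}\times\{0\}$ into $R^n$. Put $\ell=k-2$ and

$$
U_0=R^n,\qquad U_{j+1}=X(U_j\cap W)\quad(0\le j\le\ell).
$$

By induction, these subspaces decrease.

We claim that, given $X^TX,U_1,\dots,U_j$, the law of the map $X:U_j\cap W\to U_j$ is invariant under left multiplication by the orthogonal group of $U_j$. This is clear for $j=0$. Suppose that it holds up to $j$. Then $U_j$ is uniformly distributed, so $U_j\cap W$ has codimension $r$ in $U_j$ almost surely. By invariance, $U_{j+1}$ is conditionally uniform among the subspaces of codimension $r$ in $U_j$. Given $U_{j+1}$ as well, invariance under its stabilizer persists, and this stabilizer induces the whole orthogonal group of $U_{j+1}$. Restriction to $U_{j+1}\cap W$ proves the claim for $j+1$.

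Thus $U_1\supset\dots\supset U_{\ell+1}$ is a uniform flag, independent of $X^TX$, with $\dim U_j=n-jr$. In particular $\dim U_{\ell+1}<r\le\dim U_\ell$. Choose $V$ uniformly among the $r$-dimensional subspaces with $U_{\ell+1}\subset V\subset U_\ell$. Then $V$ is uniform and independent of $\|X\|$.

Let $\pi$ be the projection onto $W$ along $V$, and put $T=X\pi$. This matrix completes $X$. For $j\le\ell$ we have $V\subset U_j$, so $\pi U_j\subset U_j\cap W$ and $TU_j\subset U_{j+1}$. Also $TU_{\ell+1}=0$. Hence $T^k=0$.

The space $V$ has the law of the column space of $\binom{H_1}{H_2}$, where $H_1,H_2$ are independent Gaussian matrices of sizes $(n-r)\times r$ and $r\times r$. By Markov's inequality and Lemma 2.2(i),(iii), with probability at least $\frac14e^{-32rn}$ we have

$$
\|H_1\|\le4\sqrt n,\qquad \|H_2-8\sqrt n\,I\|\le4\sqrt n.
$$

On this event $\|H_1H_2^{-1}\|\le1$, so the map $\pi(x,y)=(x-H_1H_2^{-1}y,0)$ has norm at most 2. Independently of $V$, we have $\|X\|\le4\sqrt n$ with probability at least $1/2$. □

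### 3.2 Intersection with a random subspace

For a compact set $S\subset R^N$, let $p_S(m)$ be the probability that the span of $m$ independent Gaussian vectors meets $S$. Write $P_F$ for the orthogonal projection onto a subspace $F$. The next lemma uses the energy method of projection theory [17].

**Lemma 3.2** *Let $\dim F=q\le N/2$ and $1\le h\le N/30$. Suppose that $|P_Fx|^2\le h$ on $S$ and that $\gamma(S+F)\ge e^{-h}$. Then $p_S(q+2)\ge c\,e^{-10h}/\sqrt N$.*

*Proof* Let $Y=\{y\in P_{F^\perp}S:|y|^2\ge N/8\}$. By Lemma 2.2(ii), its Gaussian measure in $F^\perp$ is at least $e^{-h}-e^{-9N/128}\ge\frac12e^{-h}$. Choose a Borel map $y\mapsto x(y)\in S$ with $P_{F^\perp}x(y)=y$.

Let $y,y'$ be independent Gaussian vectors of $F^\perp$ conditioned on $Y$, and put $x=x(y)$, $x'=x(y')$. Projection does not increase the area of a parallelogram, and $|x|^2\le(1+8h/N)|y|^2$. Hence

$$
\sin\angle(x,x')\ge\frac{\sin\angle(y,y')}{1+8h/N}.
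$$

Put $s=N-q-2$. The angle between two unconditioned Gaussian vectors of $F^\perp$ has density proportional to $\sin^s$. Therefore

$$
J:=E\sin^{-s}\angle(x,x')\le e^{8h}\cdot4e^{2h}\cdot\frac{\pi}{\int_0^\pi\sin^s\theta\,d\theta}\le Ce^{10h}\sqrt N.
$$

Let $H$ be an independent $s\times N$ Gaussian matrix. Its kernel is a uniform subspace of dimension $q+2$. For $\tau>0$ define

$$
Z_\tau=(1+\tau)^{s/2}E_x\exp\Big(-\frac{\tau|Hx|^2}{2|x|^2}\Big).
$$

Gaussian integration gives $EZ_\tau=1$ and

$$
EZ_\tau^2=E\Big(1-\frac{\tau^2}{(1+\tau)^2}\cos^2\angle(x,x')\Big)^{-s/2}\le J.
$$

If $\ker H$ misses $S$, compactness shows that $Z_\tau\to0$ as $\tau\to\infty$. By uniform integrability and the Cauchy–Schwarz inequality, $1\le\sqrt{J\,p_S(q+2)}$. □

This probability is exponentially small, and we need to amplify it. As in threshold arguments for Boolean functions [9], we bound the increment of $p_S$ by the effect of resampling one variable.

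**Lemma 3.3** *If $m_0\ge1$ and $p_S(m_0)\ge e^{-h}$, then $p_S(M)\ge1-e^{-cM}$ for all $M\ge C(m_0+h)$.*

*Proof* Write $p=p_S$. Let $\Gamma$ be an $N\times m$ Gaussian matrix, and let $f(\Gamma)$ indicate that its range meets $S$. For a unit vector $a\in R^m$, let $R_a$ denote conditional expectation given $\Gamma(I-aa^T)$.

The increment $p(m+1)-p(m)$ is at least the probability that resampling the last column changes $f$ from 0 to 1. That is,

$$
p(m+1)-p(m)\ge\langle f,(I-R_a)f\rangle\tag{3.1}
$$

for $a=e_m$. Since $f$ is invariant under right multiplication by orthogonal matrices, (3.1) holds for every $a$. We average over a uniform $a$.

*Step 1: each Hermite degree.* Write $f=\sum_\ell f_\ell$ in Hermite components, and identify degree $\ell$ with the symmetric tensors in $(R^N\otimes R^m)^{\otimes\ell}$. There $R_a=\prod_{i=1}^\ell(I-\pi_i)$, where $\pi_i$ acts as $aa^T$ on the $i$-th copy of $R^m$ [12, Chap. 4]. So $R_a$ is the orthogonal projection onto the kernel of $Y=\sum_i\pi_i$. Consequently, for every real $t$,

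$$
I-R_a\succeq2tY-t^2Y^2.\tag{3.2}
$$

With matrix units $e_{\mu\nu}$, put $\Phi=\sum e_{\mu\nu}\otimes e_{\nu\mu}$ and $\Psi=\sum e_{\mu\nu}\otimes e_{\mu\nu}$. Subscripts will indicate the tensor factors on which an operator acts. The moments of $a$ give

$$
E_aY=\frac\ell mI,\qquad E_a\pi_i\pi_j=\frac{I+\Phi_{ij}+\Psi_{ij}}{m(m+2)}\quad(i\ne j).
$$

The operators $L_{\mu\nu}=\sum_i(e_{\mu\nu}-e_{\nu\mu})_i$ are skew-symmetric, so

$$
0\preceq-\sum_{\mu<\nu}L_{\mu\nu}^2=\ell(m-1)I+\sum_{i\ne j}(\Phi_{ij}-\Psi_{ij}).
$$

Since $\Phi\preceq I$, it follows that $E_aY^2\preceq(2\ell/m+3\ell^2/m^2)I$. Average (3.2) and optimize $t$. For $\ell\ge1$ and $\rho=1-1/m$ we obtain

$$
E_a(I-R_a)\succeq\frac{\ell}{2m+3\ell}I\succeq\frac{1-\rho^\ell}5I.
$$

Let $\Gamma'$ be an independent copy of $\Gamma$. Then (3.1) yields

$$
p(m+1)-p(m)\ge\frac15\sum_{\ell\ge1}(1-\rho^\ell)\|f_\ell\|_{L^2}^2
=\frac15P\big(f(\Gamma)=1,\ f(\rho\Gamma+\sqrt{1-\rho^2}\,\Gamma')=0\big).\tag{3.3}
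$$

*Step 2: the increment.* Suppose that $q_m=\min\{p(m),1-p(m)\}>0$, and put $h_m=\log(1/q_m)$. Let $\xi,\xi'$ be independent standard normal variables, and define $z\ge0$ by $P(\xi\ge z)=q_m$.

The last probability in (3.3) is unchanged when $f$ is replaced by $1-f$. By Lemma 2.2(iv) and $1-\rho^2\ge1/m$, it is at least

$$
P(\xi'\le-1)\,P(z\le\xi<z+m^{-1/2}).
$$

The normal hazard rate $\lambda$ is increasing and satisfies $\lambda(z)\ge\max\{z,\sqrt{2/\pi}\}$. So the second factor is at least $q_m(1-e^{-\lambda(z)/\sqrt m})$, and $h_m=\log2+\int_0^z\lambda\le3\lambda(z)^2$. For some absolute $c_1\in(0,1/2)$ we conclude that

$$
p(m+1)-p(m)\ge c_1q_m\min\{1,\sqrt{h_m/m}\}.\tag{3.4}
$$

*Step 3: iteration.* Let $m_0\le m<M$. While $p(m)\le1/2$, we have $h_m\le h\le M$. Then (3.4) lowers $\sqrt{-\log p(m)}$ by at least $c_1/(4\sqrt M)$ per step. If $C$ is large, $p$ therefore exceeds $1/2$ at some $m\le M/2$.

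From then on, while $h_m\le M$, (3.4) raises $\sqrt{h_m}$ by at least $c_1/(3\sqrt M)$ per step. Hence $1-p(M)\le e^{-c_1^2M/36}$. □

### 3.3 Assignment of the spectrum

**Proposition 3.1** *There is an absolute constant $C_0$ with the following property. Let $A_0$ be fixed with $\|A_0\|\le3$, let $1\le r\le n/C_0$ be an integer, and let $m\ge C_0rn$. With probability at least $1-e^{-cm}$, some $u\in R^m$ satisfies*

$$
(A(u)+I)^{\lfloor n/r\rfloor+1}=0,\qquad\|A(u)+I\|\le8\sqrt{n/r}.
$$

*Proof* Take $k$ as in Lemma 3.1, and put

$$
S=\{T-\sqrt r\,(I+A_0):T^k=0,\ \|T\|\le8\sqrt n\}\subset R^{n\times n}.
$$

Let $F$ consist of the matrices supported on the last $r$ columns, so that $\dim F=rn$. For $x\in S$ we have $|P_Fx|^2\le r\|x\|^2\le144rn$.

The shift $\sqrt r(I+A_0)$ has squared Frobenius norm at most $16rn$. By Lemma 3.1 and Lemma 2.2(iii),

$$
\gamma(S+F)\ge e^{-16rn}\big(\tfrac18e^{-32rn}\big)^2\ge e^{-144rn}.
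$$

Lemma 3.2 with $N=n^2$ and $h=144rn$ gives $p_S(rn+2)\ge e^{-Crn}$. By Lemma 3.3, the span of the $G_i$ meets $S$ with probability at least $1-e^{-cm}$. Dividing a common point by $\sqrt r$ gives $B(u)=T/\sqrt r-I-A_0$ for some $u$, as required. □

## 4 Upper bounds for the stability margin

In Lemma 4.1 and Propositions 4.1 and 4.2 we consider the matrices

$$
M=tA_0+B(v),\qquad |v|=1,\quad t\ge0,\tag{4.1}
$$

where either $A_0$ satisfies (A2), or $A_0=0$ and $t=0$. The second case will cover (A1), with the nominal matrix counted as one more control direction.

### 4.1 Stability forces small eigenvalues

**Lemma 4.1** *Let $n\le m\le n^2/C$. With probability at least $1-Ce^{-m}$, every Hurwitz matrix of the form (4.1) satisfies*

$$
t<1,\qquad\frac1n\sum_{j=1}^n|\lambda_j(M)|^2\le C\sqrt\kappa.
$$

*If $m=n$, then on the same event $\|B(v)\|\le C$ for all unit $v$.*

*Proof* Let $s=\lceil m/n\rceil$, and define the norm $\|B\|_{(s)}=(\sum_{j\le s}\sigma_j(B)^2)^{1/2}$. With the stated probability, all unit vectors $v$ satisfy

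$$
|\operatorname{tr}B(v)|+|\operatorname{tr}A_0B(v)|+|\operatorname{tr}B(v)^2|\le C\sqrt m,\qquad\|B(v)\|_{(s)}\le C\sqrt s.\tag{4.2}
$$

To see this, first fix $v$. The first two traces are centered normal variables of variance at most 9. The quantity $n\operatorname{tr}B(v)^2$ is a difference of $\chi^2$ variables with $n(n+1)/2$ and $n(n-1)/2$ degrees of freedom. The norm has mean at most $2\sqrt s$ and is an $n^{-1/2}$-Lipschitz function of a Gaussian matrix. By Lemma 2.2(i),(ii), the bounds fail with probability at most $Ce^{-4m}$.

Now take a $1/4$-net of the sphere with at most $9^m$ points. The supremum on the sphere of a seminorm, or of the modulus of a quadratic form, is at most twice its maximum on the net. This proves (4.2), and with it the last assertion.

Let $M$ be Hurwitz, and order its eigenvalues by decreasing modulus. Weyl's majorant theorem gives $\sum_{j\le s}|\lambda_j|^2\le\|M\|_{(s)}^2\le C(1+t)^2s$. Hence $|\lambda_j|\le C(1+t)$ for $j>s$. Since $\operatorname{tr}A_0\ge0$, we also have

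$$
\sum_j|\operatorname{Re}\lambda_j|=-\operatorname{tr}M\le C\sqrt m.
$$

As $s\le2\sqrt m$, these estimates give $\sum_j(\operatorname{Re}\lambda_j)^2\le C(1+t)^2\sqrt m$. Using (4.2) again,

$$
\sum_j|\lambda_j|^2=2\sum_j(\operatorname{Re}\lambda_j)^2-\operatorname{tr}M^2\le n\big(C(1+t)^2\sqrt\kappa-t^2\big).
$$

For small $\kappa$ the right side is negative when $t\ge1$. Both conclusions follow. □

Let $a_j(M)$ be the coefficient of $z^{n-j}$ in $\det(zI-M)$. By Maclaurin's inequality, the matrices of Lemma 4.1 satisfy

$$
|a_j(M)|\le2^n(C\kappa^{1/4})^j\qquad(1\le j\le n).\tag{4.3}
$$

Such small coefficients are very unlikely for a single matrix.

**Lemma 4.2** *Let $G$ be Gaussian, let $D$ be fixed with $\|D\|\le3$, and let $b_1,\dots,b_n>0$. Then*

$$
P\big(|a_j(D+G/\sqrt n)|\le b_j\text{ for all }j\big)\le e^{Cn^2}\prod_jb_j^{1/2}.
$$

*Proof* We have $a_j(G/\sqrt n)=n^{-j/2}a_j(G)$, and Stirling's formula gives $\sum_j\log\Gamma(j/2)=\frac{n^2}4\log n+O(n^2)$. By Lemma 2.2(vi), the vector $(a_j(G/\sqrt n))_j$ therefore has density at most $e^{Cn^2}$. For $D=0$ the probability is at most $e^{Cn^2}\prod_jb_j$. Now apply Lemma 2.2(iii), noting that $|\sqrt nD|^2\le9n^2$. □

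### 4.2 Bounds for all controls

**Proposition 4.1** *Let $n\le m\le n^2/C$. With probability at least $1-Ce^{-m}$, every matrix of the form (4.1) satisfies $d(M)\le\kappa^{1/(40\kappa)}$.*

*Proof* Let $w$ be uniform in the unit ball of $R^m$, whose volume we denote by $\omega_m$. As a function of $(G_1,\dots,G_m)$, the average $E_w\|B(w)\|$ has mean at most 2 and Lipschitz constant at most $(nm)^{-1/2}$. So it is at most 3, except with probability $e^{-nm/2}$. In that case $\|B(w)\|\le6$ on at least half of the ball. We work on this event and on that of Lemma 4.1.

Let $\mathcal Z$ be the set of pairs $(t',v')$ with $1/2\le|v'|\le2$ and $0\le t'\le|v'|$ for which $(t'A_0+B(v'))/|v'|$ satisfies (4.3). By Lemma 4.2 and Fubini's theorem,

$$
E\operatorname{vol}\mathcal Z\le\omega_m e^{Cn^2}\kappa^{n^2/16}.
$$

Put $\delta=\kappa^{1/(40\kappa)}$, and suppose that some $M=tA_0+B(v)$ has $d(M)>\delta$. For $0\le\tau\le1$, $|w|\le1$ and $\|B(w)\|\le6$, the matrix

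$$
M+\frac\delta{10}(\tau A_0+B(w))
$$

is still Hurwitz. By Lemma 4.1 and (4.3), all the pairs $(t+\delta\tau/10,\ v+\delta w/10)$ lie in $\mathcal Z$. Hence

$$
\operatorname{vol}\mathcal Z\ge\tfrac12\,\omega_m(\delta/10)^{m+1}\ge\omega_me^{-Cn^2}\kappa^{n^2/20}.
$$

By Markov's inequality, this has probability at most $e^{Cn^2}\kappa^{n^2/80}$, which is below $e^{-n^2}$ for small $\kappa$. □

With still fewer controls, stability itself is lost.

**Proposition 4.2** *Let $n\ge C$ and $m\le n/8+1$. With probability at least $1-Ce^{-n}$, no matrix of the form (4.1) is Hurwitz.*

*Proof* Add independent Gaussian directions until there are $n$, and apply Lemma 4.1. On its event, a Hurwitz member of the original family has $t<1$ and $|a_j(M)|\le e^{Cn}n^{-j/4}$. Moreover $\|B(v)\|\le C$ for all unit $v$.

Take a net of mesh $\eta=n^{-n/4}$ for the admissible pairs $(t,v)\in[0,1]\times S^{m-1}$, with at most $(C/\eta)^{m+1}$ points. Each $a_j$ is a signed sum of at most $2^n$ principal minors, so it is $e^{Cn}$-Lipschitz on $\{\|M\|\le C\}$. Since $\eta\le n^{-j/4}$, some net point satisfies $|a_j|\le e^{Cn}n^{-j/4}$ for all $j$, with a larger $C$. By Lemma 4.2, this has probability at most

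$$
e^{Cn^2}\,n^{n(m+1)/4-n^2/16},
$$

which is below $e^{-n^2}$ for large $n$. □

Exponential decay in $1/\kappa$ is not peculiar to random control directions.

**Proposition 4.3** *Assume (A1) and $n\ge C$. Fix $b>0$ and any subspace $L\subset R^{n\times n}$ of dimension $m\ge1$. With probability at least $1-e^{-cn^2}$, every $B\in L$ with $\|B\|\le b$ and $|B|^2\le cn$ satisfies $d(A_0+B)\le3b\,e^{-c/\kappa}$.*

*Proof* The empirical spectral measure of $A_0$ obeys a large deviation principle at speed $n^2$, with a good rate function that vanishes only at the circular law [4]. Hence $P(A_0\text{ is Hurwitz})\le e^{-c_0n^2}$ for some $c_0>0$ and all large $n$.

Put $c=c_0/8$. By Lemma 2.2(iii), a fixed admissible $B$ makes $A_0+B$ Hurwitz with probability at most $e^{-2cn^2}$. The admissible matrices have a spectral-norm net of mesh $\delta=3be^{-c/\kappa}$ with at most $(3b/\delta)^m=e^{cn^2}$ points. If $d(A_0+B)>\delta$, the nearest net point also stabilizes $A_0$. A union bound finishes the proof. □

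## 5 The attainable margin

**Theorem 5.1** *There are absolute constants $c,C>0$ for which the following statements hold in the model (2.1).*

(i) *Let $Cn\le m\le n^2/C$, and let $A_0$ be any fixed matrix with $\|A_0\|\le3$. With probability at least $1-e^{-cm}$, there is a control $u$ such that all eigenvalues of $A(u)$ equal $-1$ and*

$$
|u|\le C\kappa^{-1/2},\qquad\beta(A(u))\ge\kappa^{C/\kappa}.
$$

(ii) *Let $Cn\le m\le n^2/C$, and assume (A1) or (A2). With probability at least $1-e^{-cm}$, every stability function $\phi$ and every $u\in R^m$ satisfy*

$$
\phi(A(u))\le d(A(u))\le(1+|u|)\,\kappa^{c/\kappa}.
$$

(iii) *Let $n\ge C$ and $m\le n/8$, and assume (A1) or (A2). With probability at least $1-e^{-cn}$, no $A(u)$ is Hurwitz.*

*In particular, under the assumptions of (ii), the bounds (1.2) hold with probability at least $1-e^{-cn}$.*

*Proof* (i) Apply Proposition 3.1 with $r=\lfloor m/(C_0n)\rfloor$, so that $n/r\le2C_0/\kappa$. Put $T=A(u)+I$ and $k=\lfloor n/r\rfloor+1\le2n/r$. For $\operatorname{Re}z\ge0$,

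$$
\|(zI-A(u))^{-1}\|=\Big\|\sum_{j<k}(z+1)^{-j-1}T^j\Big\|\le\big(8\sqrt{n/r}\big)^k\le(64n/r)^{n/r}.
$$

This gives the bound on $\beta$.

By Lemma 2.2(i), the $n^2\times m$ matrix with columns $G_i$ has least singular value at least $n/2$, except with probability $e^{-n^2/32}$. Then $|u|\le2|B(u)|/\sqrt n\le2\|B(u)\|\le24\sqrt{n/r}$.

(ii), (iii) Under (A2), the matrix $A(0)$ is not Hurwitz, and $A(u)/|u|$ has the form (4.1) for $u\ne0$. Under (A1), the matrix $A(u)/\sqrt{1+|u|^2}$ has the form (4.1) with $t=0$ and $m+1$ Gaussian directions. Since $d$ is positively homogeneous, the claims follow from Propositions 4.1 and 4.2 and Lemma 2.1.

For the last assertion, note that under (A1) we have $\|A_0\|\le3$ except with probability $e^{-n/2}$. We may then condition on $A_0$ and use (i). The factor $1+|u|\le C\kappa^{-1/2}$ is absorbed by enlarging the constant in the exponent. □

The theorem can be read as a count of controls. Put

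$$
m(n,\delta)=n+n^2\,\frac{\log\log(1/\delta)}{\log(1/\delta)}.
$$

**Corollary 5.1** *There are absolute constants $c,C,n_0,\delta_0>0$ with the following property. Assume (A1) or (A2), and let $n\ge n_0$ and $0<\delta\le\delta_0$. Each statement below holds with probability at least $1-e^{-cn}$.*

(i) *If $m\ge C\,m(n,\delta)$, the semismooth constraint $\beta(A(u))\ge\delta(1+|u|)$ is feasible.*

(ii) *If $m\le c\,m(n,\delta)$, the constraint $\phi(A(u))\ge\delta(1+|u|)$ is infeasible for every stability function $\phi$.*

*Proof* Let $\kappa_\delta=\log\log(1/\delta)/\log(1/\delta)$. The function $\kappa^{-1}\log(1/\kappa)$ decreases on $(0,1)$. At $\kappa=a\kappa_\delta$, with $a>0$ fixed, it equals $(1+o(1))a^{-1}\log(1/\delta)$ as $\delta\to0$.

For (i), apply (1.2) to the first $\lceil C\,m(n,\delta)\rceil$ controls. For (ii), if $m\le n/8$, use Theorem 5.1(iii). Otherwise $m\le2cn^2\kappa_\delta$, provided $c\le1/16$. Add independent controls, if necessary, to reach the range of Theorem 5.1(ii). This multiplies $m$ by at most an absolute constant, so that part applies and gives the claim when $c$ is small. □

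*Remark 5.1* Part (ii) of the theorem also limits Lyapunov certificates. If $P\succ0$ and $A^TP+PA\preceq-I$, then $d(A)\ge1/(2\|P\|)$. So every such certificate for $A(u)$ has $\|P\|\ge\kappa^{-c/\kappa}/(2+2|u|)$. Part (i) shows that this happens even when all eigenvalues can be placed at $-1$. The position of the critical eigenvalue is therefore no guide to the attainable margin.

## 6 Application to two static stability constraints

The static stability functions of [19] are

$$
\phi^{I}(A)=-\lambda_{\max}(A+A^T),\qquad\phi^{II}(A)=1-\|(A-\sigma I)^{-1}(A+\sigma I)\|_1,
$$

where $\sigma>0$ and $\|\cdot\|_1$ is the induced 1-norm. Unlike $\beta$, they cannot exploit a small value of $\delta$.

**Proposition 6.1** *Assume (A1) and $m\le n^2/4-Cn^{3/2}\sqrt{\log n}$, with $n\ge C$. With probability at least $1-e^{-n}$, there are no $u$ and $\sigma>0$ for which $\phi^I(A(u))>0$ or $\phi^{II}(A(u))>0$.*

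*Proof* For a positive diagonal matrix $D=\operatorname{diag}(e^{s_i})$, let $K_D$ be the convex cone of matrices $A$ for which $Q=DAD^{-1}$ satisfies $Q+Q^T\preceq0$.

*Step 1: both constraints place $A$ in some $K_D$.* For $\phi^I$, take $D=I$. For $\phi^{II}$, let $Z$ be the Cayley transform of $A$. Its entrywise modulus is dominated by a positive matrix with spectral radius less than 1. Let $x,y$ be the right and left Perron vectors of that matrix, and put $D=\operatorname{diag}(\sqrt{y_i/x_i})$. After conjugation by $D$ the two Perron vectors coincide, so $\|DZD^{-1}\|<1$. This means that $|(Q+\sigma I)\xi|<|(Q-\sigma I)\xi|$ for all $\xi\ne0$, and hence $Q+Q^T\prec0$.

*Step 2: the size of one cone.* The matrix $\Omega_{ij}=\cosh(2s_i-2s_j)^{-1/2}$ is positive semidefinite, since

$$
\Omega_{ij}=\sqrt{2/\pi}\;e^{s_i+s_j}\int_0^\infty e^{-\tau(e^{4s_i}+e^{4s_j})}\tau^{-1/2}\,d\tau.
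$$

Let $\circ$ denote the entrywise product. The linear map $A\mapsto\frac12\Omega\circ(Q+Q^T)$ is a contraction that sends a Gaussian matrix to a standard Gaussian element of the space of symmetric matrices. By Schur's product theorem, it sends $K_D$ into the negative semidefinite cone. Thus $E\operatorname{dist}^2(G,K_D)\ge n(n+1)/4$. The projection $\Pi_D$ onto $K_D$ therefore satisfies $E|\Pi_DG|\le\frac{\sqrt3}2n$.

*Step 3: a finite family of cones.* Let $A\in K_D$ with $|A|=1$, and reorder the indices so that $s_1\le\dots\le s_n$. Truncate each gap $s_{i+1}-s_i$ at $3\log n+1$, and round it down to a multiple of $n^{-3}$. This defines $s_i'$, $D'$ and $Q'=D'AD'^{-1}$. Including the ordering, there are at most $n^{6n}$ possible cones $K_{D'}$.

The numbers $t_i=s_i-s_i'$ are nondecreasing, and $\Theta_{ij}=e^{-|t_i-t_j|}$ is positive semidefinite. The symmetric matrix $Q'+Q'^T-\Theta\circ(Q+Q^T)$ has zero diagonal. For $i>j$, its $(i,j)$ entry is

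$$
(1-\Theta_{ij}^2)\,e^{-(s_i'-s_j')}A_{ji}.
$$

If no gap between $j$ and $i$ was truncated, the first factor is at most $2n^{-2}$. Otherwise the second is at most $n^{-3}$. So this matrix has norm at most $4n^{-2}$. Since $\Theta\circ(Q+Q^T)\preceq0$, we get $A-2n^{-2}I\in K_{D'}$.

*Step 4: conclusion.* By Steps 2 and 3 and Lemma 2.2(i), the closure of the set of unit matrices in $\bigcup_DK_D$ has Gaussian width at most

$$
(1+2n^{-3/2})\,E\max_{D'}|\Pi_{D'}G|\le\frac{\sqrt3}2n+C\sqrt{n\log n}.
$$

The span of $A_0,G_1,\dots,G_m$ is a uniform subspace of codimension $n^2-m-1$. By Lemma 2.2(v), it misses this set with probability at least $1-e^{-n}$. □

For a Gaussian nominal matrix, consider $m=\kappa n^2$ controls with a small fixed $\kappa$. As $n\to\infty$, both constraints of [19] are infeasible with probability tending to one. By Theorem 5.1, the constraint $\beta(A(u))\ge\delta$ is feasible with a margin and a control bound that do not depend on $n$.

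## 7 Conclusions

For Gaussian control directions and the nominal matrices (A1) or (A2), we have determined the logarithm of the best stability margin up to a constant factor, throughout the range $Cn\le m\le n^2/C$. This gives the order of the number of controls that a small margin requires. The stability radius attains this order, and no other 1-Lipschitz stability function improves it.

We have not found the sharp constant in the exponent of (1.2). The stabilizing control is obtained by an existence argument, and whether it can be computed efficiently is open. The model is dense, and the corresponding law for the sparse, structured Jacobians of power networks remains to be found.

## References

1. Ahmadi, A.A., Chaudhry, A., Narang, I., Tang, Y.: Complexity of output feedback stabilization. arXiv:2609.20636 (2026)
2. Amelunxen, D., Lotz, M., McCoy, M.B., Tropp, J.A.: Living on the edge: phase transitions in convex programs with random data. Inf. Inference **3**, 224–294 (2014)
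3. Belabbas, M.A., Kirkoryan, A.: On the structural stability of random systems. arXiv:2003.04139 (2020)
4. Ben Arous, G., Zeitouni, O.: Large deviations from the circular law. ESAIM Probab. Stat. **2**, 123–134 (1998)
5. Bolte, J., Daniilidis, A., Lewis, A.: Tame functions are semismooth. Math. Program. **117**, 5–19 (2009)
6. Borell, C.: Geometric bounds on the Ornstein–Uhlenbeck velocity process. Z. Wahrsch. Verw. Gebiete **70**, 1–13 (1985)
7. Davidson, K.R., Szarek, S.J.: Local operator theory, random matrices and Banach spaces. In: Handbook of the Geometry of Banach Spaces, vol. I, pp. 317–366. North-Holland (2001)
8. Edelman, A.: The probability that a random real Gaussian matrix has $k$ real eigenvalues, related distributions, and the circular law. J. Multivar. Anal. **60**, 203–232 (1997)
9. Friedgut, E., Kalai, G.: Every monotone graph property has a sharp threshold. Proc. Am. Math. Soc. **124**, 2993–3002 (1996)
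10. Gordon, Y.: On Milman's inequality and random subspaces which escape through a mesh in $R^n$. In: Lecture Notes in Math., vol. 1317, pp. 84–106. Springer (1988)
11. Helton, W., Rosenthal, J., Wang, X.: Matrix extensions and eigenvalue completions, the generic case. Trans. Am. Math. Soc. **349**, 3401–3408 (1997)
12. Janson, S.: Gaussian Hilbert Spaces. Cambridge University Press (1997)
13. Laurent, B., Massart, P.: Adaptive estimation of a quadratic functional by model selection. Ann. Stat. **28**, 1302–1338 (2000)
14. Lehmann, N., Sommers, H.-J.: Eigenvalue statistics of random real matrices. Phys. Rev. Lett. **67**, 941–944 (1991)
15. Li, P., Qi, J., Wang, J., Wei, H., Bai, X., Qiu, F.: An SQP method combined with gradient sampling for small-signal stability constrained OPF. arXiv:1608.03843 (2016)
16. May, R.M.: Will a large complex system be stable? Nature **238**, 413–414 (1972)
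17. Mattila, P.: Geometry of Sets and Measures in Euclidean Spaces. Cambridge University Press (1995)
18. Mehrmann, V., Xu, H.: An analysis of the pole placement problem. I. The single-input case. Electron. Trans. Numer. Anal. **4**, 89–105 (1996)
19. Tong, X., Qi, L., Wu, S.-Y., Wu, F.F.: A smoothing SQP method for nonlinear programs with stability constraints arising from power systems. Comput. Optim. Appl. **51**, 175–197 (2012)
20. Pasqualetti, F., Zampieri, S., Bullo, F.: Controllability metrics, limitations and algorithms for complex networks. IEEE Trans. Control Netw. Syst. **1**, 40–52 (2014)
21. Van Dooren, P.: Deadbeat control: a special inverse eigenvalue problem. BIT **24**, 681–699 (1984)
22. Wang, X.: Pole placement by static output feedback. J. Math. Syst. Estim. Control **2**, 205–218 (1992)
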